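# Private Information Delivery with Coded Storage: The Capacity of a Given Association Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information delivery (PID), $N$ servers, each with room for $M$ messages, hold $K$ messages and deliver one of them to a user who must not learn its index. With coded storage, each message is associated to $L$ servers, and a server may store any function of the messages associated to it. At minimum storage, $N=K/M$, Vaidya and Rajan showed that the capacity is $L/N$ if all servers are associated to equally many messages. We show that without this regularity no algorithm can decide, from the association and a rational number $R$, whether the capacity under zero error and perfect privacy equals $R$. This holds for every fixed $L\ge2$, still at $N=K/M$. In the same setting we construct problems whose capacity cannot be approached by linear schemes over any finite fields, and problems in which hiding the index costs strictly more than making the answer lengths independent of it. The main tool is a six-server configuration that forces a prescribed distance between the answers of two servers. It lets us encode matroids and apply undecidability theorems of Kühne and Yashfe.

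## I. Introduction

Sun [1] introduced PID for servers that wish to release a record without saying which record it is. Whichever message is chosen, the answers must have the same distribution and must be decoded by the same rule. The rate is the size of a message divided by the total size of the answers, and the capacity is the supremum of the achievable rates.

When every server stores $M$ whole messages and $N\ge\lceil K/M\rceil$, the best placement has capacity between $1/\lceil K/M\rceil$ and $M/K$ [1]. Coding can improve on this. We ask what the capacity with coding is when the servers that may access each message are prescribed.

### A. Private Information Delivery with Coded Storage [2]

Vaidya and Rajan [2] associate each message to $L$ servers and let a server store any function of its associated messages. They call the problem *bi-regular* if every server is associated to $KL/N$ messages.

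**Theorem 1** ([2]). *A bi-regular PID problem with $N=K/M$ has capacity $C_{CS}=L/N$.*

Their scheme is linear and encodes each message separately. Their converse uses privacy only to conclude that the sizes of the answers cannot depend on the delivered message.

### B. Contributions

We keep $N=K/M$, fix any $L\ge2$, and drop only the requirement that the servers have equally many associated messages. We prove the following.

1. It is undecidable whether the capacity of a given association equals a given rational number (Theorem 2).
2. For some associations, nonlinear schemes achieve a rate above the supremum for linear schemes over all finite fields (Theorem 3).
3. For some associations, no converse that uses privacy only through the answer sizes is tight (Corollary 1).

All three come from Theorem 4, which turns a labelled graph into a PID problem. To approach the natural upper bound on its rate, a scheme must realize the labels as distances between the answers of the servers.

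### C. A motivating example

**Example 1.** Take seven messages $X_a,X_b,Y_a,Y_b,V_0,V_a,V_b\in\mathbb F^3$ and six servers, whose storage sizes may differ in this example. One coordinate of each message is coded, and we denote it by the lower-case letter. It is the second coordinate for $X_a,Y_a$, the first for $X_b,Y_b$, and the third for $V_0,V_a,V_b$. For $i\in\{a,b\}$ put

$$z_i=x_i+v_i,\qquad \alpha_i=x_i+y_i,\qquad \alpha_0=y_a+y_b-v_0,\qquad \beta_i=v_i-v_0. \tag{1}$$

| Server | Associated messages | Coded symbols stored | Uncoded coordinates stored |
|---|---|---|---|
| $a$ | $X_a,V_a$ | $z_a$ | those of $X_a$ |
| $b$ | $X_b,V_b$ | $z_b$ | those of $X_b$ |
| $h_a$ | $X_a,Y_a$ | $\alpha_a$ | none |
| $h_b$ | $X_b,Y_b$ | $\alpha_b$ | none |
| $h_0$ | $Y_a,Y_b,V_0$ | $\alpha_0$ | those of $Y_a,Y_b$ |
| $h_1$ | $V_0,V_a,V_b$ | $\beta_a,\beta_b$ | those of $V_0,V_a,V_b$ |

Each message is associated to two servers, and 21 symbols are stored, so there is no redundancy. With $\alpha=\alpha_a+\alpha_b-\alpha_0=x_a+x_b+v_0$ we have

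$$\begin{aligned}
x_a&=\alpha+\beta_b-z_b, & y_a&=\alpha_a-x_a,\\
v_0&=z_a+z_b-\beta_a-\beta_b-\alpha,\quad & v_a&=v_0+\beta_a,
\end{aligned}\tag{2}$$

and likewise with $a$ and $b$ exchanged.

Thus every message is a sum of six vectors, one computed at each server. The vector from $a$ is supported on coordinates $\{1,3\}$, and the vector from $b$ on $\{2,3\}$. After adding random masks that respect these supports and sum to zero, the servers can send the vectors privately.

To deliver $X_a$, server $b$ uses a direction that is unavailable to $a$. To deliver $V_0$, the two servers use a common direction. We will show that, in a suitably padded version, both features are forced on every scheme that meets the upper bound, linear or not.

*Notations:* $[n]=\{1,\dots,n\}$. For a set $\Lambda$ of servers, $A_\Lambda$ is the tuple of their answers and $A_{-\Lambda}$ is the tuple of all other answers. We omit braces in expressions such as $A_{-ab}$ and $\varphi(a,b)$.

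## II. Problem Setup

A PID problem consists of $K,N,M,L$ and an *association*, which is a list of sets $\mathcal N_k\subseteq[N]$, $k\in[K]$, each of size $L$. The association is part of the input. The messages $W_1,\dots,W_K$ are independent and uniform on a finite set $\mathcal W$ chosen by the scheme. Entropy is normalized so that $H(W_k)=1$.

Server $n$ stores a function $Z_n$ of $(W_k:n\in\mathcal N_k)$ with $H(Z_n)\le M$. The servers share a finite random variable $U$, which is independent of the messages and does not count as storage. To deliver $W_k$, server $n$ sends a function $A^k_n$ of $(Z_n,U)$. For an index $D$ that is uniform on $[K]$ and independent of the messages and $U$, we require

$$H(W_D\mid A^D_{[N]})=0,\qquad I(D;A^D_{[N]})=0. \tag{3}$$

Put $T_n=H(A_n^D)$. The rate is $1/\sum_nT_n$, and $C_{CS}$ is its supremum.

A scheme is *linear* if $\mathcal W$ is a vector space over a finite field, $U$ is uniform on a vector space over that field, and all $Z_n$ and $A_n^k$ are linear functions. We write $C_{\rm lin}$ for the supremum of the rates of linear schemes, taken over all finite fields and all dimensions.

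In [2] the alphabet has size $q^L$ for a prime power $q$. All our schemes have alphabets of this form, with storage and answers of fixed length, and our converse holds for every alphabet. The results therefore hold under either convention.

### A. Distance patterns and their PID problems

A *distance pattern* consists of a finite simple graph on a vertex set $\mathcal T$ with no isolated vertex, an integer $\rho\ge2$, and a label $d_{ab}\in[\rho-1]$ on each edge $ab$. When an edge is fixed, we write $d=d_{ab}$ and $c=\rho-d$.

Given a pattern and $L\ge2$, put

$$P=2L\rho|\mathcal T|,\qquad M=3\rho P .$$

We build a PID problem with *thin*, *thick* and *padding* servers. The thin servers are the elements of $\mathcal T$. Each thick server $h$ is given an integer *load* $m_h<M$. A *bundle* is a set of messages with the same association.

**Step 1.** For each edge $ab$, create four new thick servers $h_a,h_b,h_0,h_1$ and seven new bundles. In the following tables $i\in\{a,b\}$.

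| Bundle | Number of messages | Associated servers |
|---|---|---|
| $X_i$ | $cP$ | $i,\ h_i$ |
| $Y_i$ | $cP$ | $h_i,\ h_0$ |
| $V_0$ | $dP$ | $h_0,\ h_1$ |
| $V_i$ | $dP$ | $i,\ h_1$ |

| Thick server | $h_i$ | $h_0$ | $h_1$ |
|---|---|---|---|
| Load | $c(P-\rho)$ | $2cP-cd$ | $3dP-cd$ |

**Step 2.** For a thin server $a$, let $\ell_a$ be the sum of $c(\rho+d)$ over the edges at $a$. Then $\ell_a<|\mathcal T|\rho^2<M$. Create $M-\ell_a$ further thick servers, each of load $P-1$. For each of them, create an *auxiliary* bundle of $P$ messages associated to it and to $a$.

**Step 3.** Give each thick server $h$ a further $M-m_h\ge1$ *local* messages, associated to $h$.

**Step 4.** Create $L$ padding servers, and $LM$ padding messages associated to all of them. Add padding servers to the association of every other message until it has size exactly $L$.

The bundles of an edge contain $4cP+3dP$ messages, which is the sum of its four loads plus $2c(\rho+d)$. Hence Steps 1 and 2 create $\sum_hm_h+M|\mathcal T|$ messages, and in total $K=NM$.

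Let $N_0$ be the number of thick servers, and define

$$\Delta=N_0+1+\frac{\rho|\mathcal T|}{P}. \tag{4}$$

### B. Results on matroids that we use

A *polymatroid* is a monotone submodular set function that vanishes on the empty set. It is *almost entropic* if it is a limit of joint entropy functions of finite random variables. These polymatroids form a closed convex cone [3]. A conditional entropy function is an average of entropy functions, so it lies in this cone. It follows that the cone is closed under contraction, $g\mapsto g(\,\cdot\cup B)-g(B)$.

A *linear rank function* has the form $S\mapsto\dim\sum_{e\in S}\mathbb V_e$ for subspaces $\mathbb V_e$ of a vector space. A matroid $(E,r)$ is *almost multilinear* if $r$ is a limit of functions $f/s$, with $f$ a linear rank function and $s$ a positive integer. The fields may be taken finite, because a matroid representable over some field is representable over a finite field [4]. An element $e$ is a *coloop* if $r(E\setminus e)<r(E)$.

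We use three known results. The first is the reduction behind Yashfe's theorem that almost entropic matroids cannot be recognized.

**Fact A** (Kühne and Yashfe [5, §9], Yashfe [6, §7]). *There are a finitely presented group with undecidable word problem and an algorithm that maps each word $w$ to a finite set of matroids, with the following property. If $w\ne1$, some matroid in the set is almost multilinear. If $w=1$, none is almost entropic.*

**Fact B** (Matúš and Csirmaz [7]). *If $f$ is almost entropic on $E$, then so is its tight part*
$$S\mapsto f(S)-\sum_{e\in S}\big(f(E)-f(E\setminus e)\big).$$

**Fact C** (Blasiak, Kleinberg and Lubetzky [8, §6]). *The rank function of the Fano matroid violates a homogeneous linear inequality that holds for all linear rank functions over finite fields of odd characteristic. The rank function of the non-Fano matroid violates one that holds over all finite fields of characteristic two.*

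## III. Main Results

Throughout, $L\ge2$ is fixed.

**Theorem 2.** *No algorithm decides, given a PID problem with $N=K/M$ and $L$ servers per message, together with a rational number $R$, whether $C_{CS}=R$. This remains true under the promise that $C_{CS}\le R$. The same holds for $C_{\rm lin}$.*

The range of $L$ cannot be enlarged. For $L=1$ and $N=K/M$, a scheme exists only if every server has exactly $M$ associated messages, and then Theorem 1 applies.

**Theorem 3.** *There is a PID problem with $N=K/M$ and $L$ servers per message for which $C_{\rm lin}<C_{CS}$.*

Both theorems rest on the following result.

**Theorem 4.** *The PID problem of a distance pattern has these properties.*

*(a) $C_{CS}\le1/\Delta$.*

*(b) If $C_{CS}=1/\Delta$, there is an almost entropic function $g$ on $\mathcal T$ such that*

$$\varphi(\Lambda)=\rho|\Lambda|-g(\mathcal T)+g(\mathcal T\setminus\Lambda) \tag{5}$$

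*is a polymatroid with $\varphi(a)=\rho$ for every vertex and $\varphi(a,b)=\rho+d_{ab}$ for every edge. If the rates of a sequence of linear schemes tend to $1/\Delta$, then $g$ can be taken to be a limit of positive multiples of linear rank functions over the fields of those schemes.*

*(c) Suppose that for every $\varepsilon>0$ there are a finite field $\mathbb F$, an integer $s\ge1$, and subspaces $G_a\subseteq\mathbb F^{2\rho s}$, $a\in\mathcal T$, of dimension $\rho s$, such that on every edge*
$$\big|\dim(G_a+G_b)-(\rho+d_{ab})s\big|\le\varepsilon s .$$
*Then $C_{\rm lin}=C_{CS}=1/\Delta$.*

Part (c) is proved in Section V, and parts (a) and (b) in Section VI. Section VII deduces Theorem 3 and the next theorem.

**Theorem 5.** *From a matroid without coloops one can compute a distance pattern whose PID problem satisfies the following. If the matroid is almost multilinear, then $C_{\rm lin}=C_{CS}=1/\Delta$. If it is not almost entropic, then $C_{CS}<1/\Delta$.*

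**Proof of Theorem 2.** Given a word $w$, compute the matroids of Fact A and delete their coloops. This does not affect being almost multilinear or almost entropic, since both classes contain the free matroids and are closed under restrictions and direct sums. Apply Theorem 5 to each matroid.

If $w\neq1$, one of the resulting problems has $C_{\rm lin}=C_{CS}=1/\Delta$. If $w=1$, each has $C_{\rm lin}\le C_{CS}<1/\Delta$. An algorithm as in Theorem 2 would therefore solve the word problem. The promise holds by Theorem 4(a). ∎

## IV. Comparison with Previous Work

The bound $M/K$ of [1] and the bound $L/N$ of [2] also hold in a relaxed model without privacy. In that model the user is told $D$, and the only restriction is that the length of each answer does not depend on $D$. For the problems of Theorem 1, privacy therefore costs nothing beyond equal lengths. This fails in general.

**Corollary 1.** *There is a PID problem with $N=K/M$ and $L$ servers per message for which the relaxed model achieves a rate strictly larger than $C_{CS}$.*

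**Proof.** By the Note in Section V, every distance pattern admits the rate $1/\Delta$ in the relaxed model. Take a triangle on $\{1,2,3\}$ with $\rho=4$, $d_{12}=d_{23}=1$ and $d_{13}=3$. If $C_{CS}=1/\Delta$, then Theorem 4(b) gives
$$7=\varphi(1,3)\le\varphi(1,2)+\varphi(2,3)-\varphi(2)=6 .$$
Hence $C_{CS}<1/\Delta$. ∎

Matroids have been encoded in other communication problems. Dougherty, Freiling and Zeger [9] used the Fano and non-Fano configurations to show that linear network codes are insufficient. Theorem 3 follows their strategy, including the use of two group structures on alphabets of the same size. Matroids were encoded in index coding in [10] and [8]. Li [11] proved that solvability of network coding is undecidable, and the validity of linear information inequalities was recently shown to be undecidable in [12], [13].

Reductions to network or index coding set the capacity of each link, or the side information of each receiver, separately. PID has no such freedom. It has one user with no side information, one answer size per server for all messages, and one decoding rule. At $N=K/M$ it also has no redundant storage. What is new here is Theorem 4, which shows that the common decoding rule itself carries the constraints, and the encoding of matroids by pairwise distances that this makes usable.

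Our results concern the exact capacity of a given association. They do not rule out an algorithm that approximates it to a prescribed accuracy. Nor do they address the problem in which the association may be designed.

## V. Achievable Scheme

We describe the scheme over abelian groups, since Theorem 3 needs this generality.

**Lemma 1.** *Let $q$ be a prime power, let $\mathcal W$ be a direct product of $P$ abelian groups of order $q$, and let $G_a$, $a\in\mathcal T$, be subgroups of $\mathcal W$. Suppose that for each edge $ab$ there are an abelian group $\Gamma$ of order $q$ and subgroups $F_0\subseteq G_a\cap G_b$, $F_a\subseteq G_a$ and $F_b\subseteq G_b$ with*

$$F_0\cong\Gamma^c,\qquad F_a\cong F_b\cong\Gamma^d,\qquad |G_a+F_b|\ge q^{\rho+d},\qquad |G_b+F_a|\ge q^{\rho+d}. \tag{6}$$

*Then the PID problem has a scheme with*
$$\sum_nT_n=N_0+1+\frac1P\sum_{a\in\mathcal T}\log_q|G_a| .$$
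*If the groups are vector spaces over one field and the subgroups are subspaces, the scheme can be taken linear.*

### A. General Description

Call a variable with $q$ possible values a *block*. A message consists of $P$ blocks.

Fix an edge $ab$. Since all orders are powers of one prime, (6) gives a subgroup of order $q^{\rho+d}$ lying between $F_b$ and $G_a+F_b$. Each coset of $F_b$ in this subgroup meets $G_a$. Choose representatives in $G_a$ for these cosets, and choose representatives for the cosets of the subgroup in $\mathcal W$. Every message of $X_a$ is then uniquely a sum of three parts:

- an *own part* in $G_a$, of $\rho$ blocks;
- a *coded part* in $F_b$, of $d$ blocks;
- a *remainder*, of $P-\rho-d$ blocks.

Using coset representatives again, write each message of $Y_a$ as a coded part in $F_b$ plus a remainder of $P-d$ blocks. Treat $X_b$ and $Y_b$ symmetrically. Write each message of $V_0,V_a,V_b$ as a coded part in $F_0$ plus a remainder of $P-c$ blocks. In the linear case, take all the chosen subgroups and sets of representatives to be subspaces, and the isomorphisms in (6) to be linear.

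Through these isomorphisms, the coded parts of each of the seven bundles form a vector in $\Gamma^{cdP}$. Call these vectors $x_a,x_b,y_a,y_b,v_0,v_a,v_b$ and encode them by (1). Each vector has the size of $cd$ messages. The servers store the following.

| Server | Contents | Size in messages |
|---|---|---|
| $i\in\{a,b\}$ | $z_i$ and the own parts of $X_i$ | $c(\rho+d)$ |
| $h_i$, $i\in\{a,b\}$ | $\alpha_i$ and the remainders of $X_i$ | $c(P-\rho)$ |
| $h_0$ | $\alpha_0$ and the remainders of $Y_a,Y_b$ | $2cP-cd$ |
| $h_1$ | $\beta_a,\beta_b$ and the remainders of $V_0,V_a,V_b$ | $3dP-cd$ |

For the auxiliary bundles at $a$, choose a subgroup of $G_a$ of order $q$. Write each message as an element of this subgroup, stored at $a$, plus a coset representative, stored at the thick server of the bundle. Each such bundle occupies the space of one message at $a$ and of $P-1$ messages at its thick server.

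Local messages are stored whole. Finally, group the $P$ factors of $\mathcal W$ into $L$ subgroups of $P/L$ factors each. The $j$th padding server stores the $j$th component of every padding message.

Every server now stores exactly $M$ messages' worth of data, computed from messages associated to it.

### Proof of Correctness

Put $G_n=\mathcal W$ for a thick server. For the $j$th padding server, let $G_n$ be the $j$th of the $L$ subgroups just defined. We claim that every message can be written as

$$W_k=\sum_{n}B^k_n,\qquad B_n^k\in G_n\text{ a function of }Z_n. \tag{7}$$

For auxiliary, local and padding messages this is immediate. Consider the bundles of an edge. An own part is stored at a thin server $i$ and lies in $G_i$, and a remainder is stored at a thick server. By (2), a coded part is a signed sum of stored terms.

For $X_a$ and $Y_a$, the only such term from a thin server comes from $z_b$, and it lies in $F_b\subseteq G_b$. The case of $X_b$ and $Y_b$ is symmetric. For $V_0,V_a,V_b$, the terms from $z_a$ and $z_b$ lie in $F_0\subseteq G_a\cap G_b$. This proves (7).

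As in [1] and [2], we mask with a uniform element of the kernel of the decoder. Let $U=(U_n)$ be uniform on $\{u\in\prod_nG_n:\sum_nu_n=0\}$, and let server $n$ send
$$A_n^k=B_n^k+U_n .$$
The user adds the answers and obtains $W_k$.

### Proof of Privacy

Given all the messages, $A^k_{[N]}$ is uniform on the tuples in $\prod_nG_n$ whose sum is $W_k$. The sum map is a homomorphism onto $\mathcal W$, and $W_k$ is uniform. Thus $A^k_{[N]}$ is uniform on $\prod_nG_n$ for every $k$. This gives privacy and $T_n=\frac1P\log_q|G_n|$, which proves Lemma 1. ∎

### B. Proof of Theorem 4(c)

Assume $\varepsilon\le1$, and take $\Gamma=\mathbb F^s$ and $\mathcal W=\Gamma^P$. Place the given subspaces in the first $2\rho$ factors. Let $J$ be a subspace of the last factor of dimension $\lfloor\varepsilon s\rfloor$, and put $G'_a=G_a\oplus J$. On every edge,
$$\dim(G'_a\cap G'_b)\ge cs,\qquad\dim(G'_a+G'_b)\ge(\rho+d)s .$$

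The first inequality provides $F_0$. Choose $F_b\subseteq G_b'$ of dimension $ds$ so as to maximize $\dim(G'_a+F_b)$. This maximum is
$$\min\{\dim G'_a+ds,\ \dim(G'_a+G'_b)\}\ge(\rho+d)s .$$
Choose $F_a$ in the same way. Lemma 1 gives a linear scheme with $\sum_nT_n\le\Delta+\varepsilon|\mathcal T|/P$. Letting $\varepsilon\to0$ and using part (a) completes the proof. ∎

**Note:** Only the common decoding rule requires $G_a$ to be the same for all edges at $a$. In the relaxed model we may take $\mathcal W=\mathbb F_2^P$ and choose, separately for each edge, two subspaces of dimension $\rho$ that meet in dimension $c$. Each server sends the coordinates of $B_n^k$ in the relevant subspace, so $\rho$ bits always suffice for a thin server. This achieves the rate $1/\Delta$ for every pattern.

## VI. Proof of Optimality of Rate

Consider any scheme for the problem of a distance pattern. By (3), the answers have the same law for every $k$, and a single function of them returns $W_k$. The law of $(W_k,A^k_{[N]})$ is therefore independent of $k$. Let $(W,A)$ have this law, and define

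$$\varphi(\Lambda)=P\cdot H(W\mid A_{-\Lambda}). \tag{8}$$

Since $W$ is a function of $A$,

$$\varphi(\Lambda)+P\cdot H(A_\Lambda\mid W,A_{-\Lambda})=P\cdot H(A_\Lambda\mid A_{-\Lambda})\le P\sum_{n\in\Lambda}T_n. \tag{9}$$

Let $\mathbf W$ denote the non-padding messages and $Z$ the contents of the non-padding servers. Thus $Z$ is a function of $\mathbf W$. We write $Z_{-\Lambda}$ for $Z$ with the servers in $\Lambda$ removed. Let $Z_{\rm pad}$ be the contents of the padding servers, and put $\Omega=(U,Z_{\rm pad})$.

**Lemma 2.** *The variable $\Omega$ is independent of $\mathbf W$. The tuple $Z$ determines $\mathbf W$, and its components are independent. For every non-padding message $W_k$ and every set $\Lambda$ of non-padding servers,*

$$H(W_k\mid Z_{-\Lambda})\le\varphi(\Lambda)/P. \tag{10}$$

*Moreover, $T_h\ge1$ for every thick server $h$, and the $T_n$ of the padding servers sum to at least $1$.*

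**Proof.** Every message is a function of $(Z,\Omega)$. So, given $(\mathbf W,U)$, the variable $Z_{\rm pad}$ determines the $LM$ padding messages. Hence
$$H(Z_{\rm pad}\mid\mathbf W,U)\ge LM\ge H(Z_{\rm pad}),$$
and $\Omega$ is independent of $\mathbf W$.

It follows that $H(\mathbf W\mid Z)=H(\mathbf W\mid Z,\Omega)=0$. Then $H(Z)=M(N-L)$, which forces the $N-L$ components of $Z$ to be independent. Since $A^k_{-\Lambda}$ is a function of $(Z_{-\Lambda},\Omega)$,
$$H(W_k\mid Z_{-\Lambda})=H(W_k\mid Z_{-\Lambda},\Omega)\le H(W_k\mid A^k_{-\Lambda}),$$
which is (10).

A local message of $h$ is independent of $Z_{-h}$, so (9) and (10) give $T_h\ge1$. A padding message is independent of the answers of the non-padding servers, so (8) and (9) give the last assertion. ∎

Now fix an edge $ab$, and use the following notation:

- $Y=(Y_a,Y_b)$ and $Z_*=(Z_{h_a},Z_{h_0},Z_{h_b})$;
- $Q_a,Q_0,Q_b$ are the local messages of $h_a,h_0,h_b$;
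- $O$ consists of all non-padding messages outside $X_a,X_b,Y,Q_a,Q_0,Q_b$, so it includes $V_0$;
- $\omega=(V_0,Z_{-ab})$.

By the association, for $i\in\{a,b\}$ the content $Z_i$ is a function of $(X_i,O)$, and $Z_{h_i}$ is a function of $(X_i,Y_i,Q_i)$. Also $Z_{h_0}$ is a function of $(Y,V_0,Q_0)$, and every other component of $Z$ is a function of $O$. This has three consequences.

**(P1)** The tuple $(X_a,X_b,O,Z_*)$ determines $Z$, and hence $\mathbf W$.

**(P2)** If $\Xi,\Xi'$ are subtuples of $(X_a,X_b,Y)$, then $H(\Xi\mid\Xi',\omega)=H(\Xi\mid\Xi',O,Z_*)$. Indeed, $(X_a,X_b,Y,Z_*)$ is independent of $O$ given $V_0$. So conditioning on $(V_0,Z_*)$ has the same effect as conditioning on $(O,Z_*)$. The variable $\omega$ contains the former and is a function of the latter.

**(P3)** The bundles $X_a$ and $X_b$ are independent given $(Y,O,Z_*)$. Indeed, $(X_a,Z_{h_a})$, $(X_b,Z_{h_b})$ and $Z_{h_0}$ are mutually independent given $(Y,O)$.

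**Lemma 3.** *Every scheme satisfies*

$$c\rho\le H(X_a\mid X_b,Y,O,Z_*)\le H(X_a\mid Z_{-a})\le c\,\varphi(a)\le cP\,T_a. \tag{11}$$

**Proof.** Use (P1), and then condition further on $Q_b$ and $Q_0$, which makes $Z_{h_b}$ and $Z_{h_0}$ redundant. This gives
$$\begin{aligned}
H(X_a\mid X_b,Y,O,Z_*)&=H(X_a,Q_a\mid X_b,Y,O,Z_*)\\
&\ge H(X_a,Q_a\mid X_b,Y,O,Q_b,Q_0,Z_{h_a})\\
&\ge cP+\big(M-c(P-\rho)\big)-M=c\rho .
\end{aligned}$$
The second inequality of (11) holds because $Z_{-a}$ is a function of $(X_b,O,Z_*)$. The third is (10) summed over the $cP$ messages of $X_a$, and the fourth is (9). ∎

**Proof of Theorem 4(a).** Every thin server lies on an edge, so $T_a\ge\rho/P$ by Lemma 3. Together with Lemma 2, this gives $\sum_nT_n\ge\Delta$. ∎

For the rest of the section, take a sequence of schemes with $\sum_nT_n\to\Delta$. Then $T_a\to\rho/P$ for every thin server. There are finitely many variables $W_k,Z_n,A_n^k$, and their joint entropies, with or without conditioning on $\Omega$, are bounded along the sequence. Pass to a subsequence on which all of them converge.

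From now on $H$, $I$, $\varphi$ and $T_n$ denote these limits. All Shannon inequalities, and all the entropy relations proved above, remain valid. In the limit (11) is a chain of equalities, and in particular $\varphi(a)=\rho$.

The next lemma shows that, given $\omega$, the contents of $a$ and $b$ have a large common part.

**Lemma 4.** *In the limit, for $i\in\{a,b\}$,*
$$H(Y\mid X_i,\omega)=H(Y\mid Z_i,\omega)=0,\qquad H(X_i\mid Y,\omega)=c\rho,\qquad H(Y\mid\omega)\ge cd .$$

**Proof.** Let $\Theta$ be either $(X_b,O,Z_*)$ or $(Z_b,\omega)$. In both cases $\Theta$ determines $Z_{-a}$, and $(Y,\Theta)$ is a function of $(X_b,Y,O,Z_*)$. Equality in (11) gives $H(X_a\mid\Theta)=H(X_a\mid Y,\Theta)=c\rho$. Thus $I(X_a;Y\mid\Theta)=0$, that is,

$$H(Y\mid\Theta)=H(Y\mid X_a,\Theta). \tag{12}$$

For $\Theta=(X_b,O,Z_*)$, the right side vanishes by (P1). By (P2) we get $H(Y\mid X_b,\omega)=0$, and by symmetry $H(Y\mid X_a,\omega)=0$. Therefore the right side of (12) also vanishes for $\Theta=(Z_b,\omega)$. This gives $H(Y\mid Z_b,\omega)=0$, and by symmetry $H(Y\mid Z_a,\omega)=0$.

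By (P2), (P3) and equality in (11), $H(X_i\mid Y,\omega)=c\rho$. Finally, (P2) and (P1) give
$$\begin{aligned}
H(X_a,X_b,Y\mid\omega)&=H(X_a,X_b,Y,Q_a,Q_0,Q_b\mid O,Z_*)\\
&\ge4cP+(3M-m_{h_a}-m_{h_0}-m_{h_b})-3M\\
&=2c\rho+cd .
\end{aligned}$$
Subtracting $H(X_a,X_b\mid Y,\omega)\le2c\rho$ yields $H(Y\mid\omega)\ge cd$. ∎

**Lemma 5.** *In the limit, $\varphi(a,b)=\rho+d$.*

**Proof.** The lower bound comes from the delivery of $X_a$. By (10) and Lemma 4,
$$c\,\varphi(a,b)\ge H(X_a\mid Z_{-ab})\ge H(X_a\mid\omega)=H(Y\mid\omega)+H(X_a\mid Y,\omega)\ge cd+c\rho .$$

The upper bound comes from the delivery of $V_0$. Let $B$ be the tuple of the answers $A_a^k$ for the $dP$ messages $W_k$ of $V_0$. Then $B$ is a function of $(Z_a,\Omega)$, and $V_0$ is a function of $(B,Z_b,Z_{-ab},\Omega)$. By Lemma 2, the variables $Z_a,Z_b,Z_{-ab},\Omega$ are mutually independent. Hence
$$I(Z_a;Z_b,V_0\mid B,Z_{-ab},\Omega)=I(Z_a;Z_b\mid B,Z_{-ab},\Omega)=0,$$
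and so $I(Z_a;Z_b\mid B,\omega,\Omega)=0$. We obtain
$$\begin{aligned}
cd\le H(Y\mid\omega)&\le I(Z_a;Z_b\mid\omega)\\
&=I(Z_a;Z_b\mid\omega,\Omega)\le H(B\mid\omega,\Omega)\\
&\le dP\cdot H(A_a,A_b\mid W,A_{-ab})\\
&\le d\,\big(2\rho-\varphi(a,b)\big).
\end{aligned}$$

The first line uses Lemma 4. The second uses Lemma 2 and the identity just proved. The third holds because $(\omega,\Omega)$ determines $W_k$ and $A^k_{-ab}$ for every message $W_k$ of $V_0$. The fourth is (9). Thus $\varphi(a,b)\le2\rho-c=\rho+d$. ∎

**Proof of Theorem 4(b).** Since $\varphi(a)=\rho=PT_a$, relation (9) gives $P\cdot H(A_a\mid A_{-a})=\rho$ for each thin server. By the chain rule, $P\cdot H(A_\Lambda\mid A_{-\Lambda})=\rho|\Lambda|$ for all $\Lambda\subseteq\mathcal T$. Define
$$g(\Lambda)=P\cdot H(A_\Lambda\mid W,A_{-\mathcal T}),\qquad\Lambda\subseteq\mathcal T .$$
This is a limit of positive multiples of conditional entropy functions, so it is almost entropic.

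We have $P\cdot H(A_\Lambda\mid W,A_{-\Lambda})=g(\mathcal T)-g(\mathcal T\setminus\Lambda)$, so (9) becomes (5). The function $\varphi$ is monotone by (8). By (5) it is submodular and vanishes on the empty set. Lemma 5 gives its values on the edges.

In a linear scheme, $W$ and the $A_n$ are linear functions of one uniform vector. Then $H(A_\Lambda\mid W,A_{-\mathcal T})$ is proportional to the dimension of the sum of the row spaces of the $A_a$, $a\in\Lambda$, modulo the row space of $(W,A_{-\mathcal T})$. This proves the assertion about linear schemes. ∎

## VII. From Matroids to Distance Patterns

### A. The pattern of a matroid

Let $(E,r)$ be a matroid without coloops. Its dual rank function
$$r^*(S)=|S|-r(E)+r(E\setminus S)$$
equals $1$ on every singleton. Add a new element $0$, put $E^+=E\cup\{0\}$, and define
$$u(S)=r^*(S\setminus\{0\})+|S\cap\{0\}|,\qquad S\subseteq E^+ .$$

The pattern has $\rho=|E|+2$ and one vertex $a_S$ for each $S\subseteq E^+$. Put
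$$d(S,S')=2u(S\cup S')-u(S)-u(S'),$$
and join $a_S$ to $a_{S'}$, with this label, whenever it is positive. We have $d(S,S')\le u(S\cup S')\le\rho-1$. Also $a_\emptyset$ is adjacent to every other vertex. So this is a distance pattern.

We write $a_e$ for $a_{\{e\}}$, and $\Lambda_S=\{a_e:e\in S\}$.

**Lemma 6.** *Suppose that the pattern of $(E,r)$ is a connected component of a distance pattern, and that $g$ and $\varphi$ are as in Theorem 4(b). Then $r$ is the tight part of a function obtained from $g$ by contraction and restriction.*

**Proof.** Put $f(\Lambda)=\varphi(\Lambda\cup\{a_\emptyset\})-\rho$. This is a polymatroid with $f(a_S)=u(S)$. We claim that

$$f(\Lambda_S)=u(S)\qquad\text{whenever }0\in S\subseteq E^+ . \tag{13}$$

This holds for $S=\{0\}$. For any larger $S$ and any $e\in S$, we have $d(\{e\},S)=u(S)-1>0$. Submodularity gives
$$\varphi(a_\emptyset,a_e,a_S)\le\varphi(a_\emptyset,a_e)+\varphi(a_e,a_S)-\varphi(a_e)=\rho+u(S).$$
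Thus $f(a_e,a_S)=f(a_S)$ for all $e\in S$. Hence $f(\Lambda_S\cup\{a_S\})=u(S)$, and in particular $f(\Lambda_S)\le u(S)$.

Next suppose that $0\in S$ and $u(S\cup\{e\})=u(S)+1$. Then $d(\{e\},S)=u(S)+1$, so
$$f(a_e,a_S)\ge\varphi(a_e,a_S)-\rho=u(S)+1 .$$
By submodularity,
$$f(\Lambda_S\cup\{a_e\})-f(\Lambda_S)\ge f(\Lambda_S\cup\{a_S,a_e\})-f(\Lambda_S\cup\{a_S\})\ge1 .$$
Starting from $\{0\}$ and adding one element at a time gives $f(\Lambda_S)\ge u(S)$. This proves (13).

Let $\mathcal T_0=\mathcal T\setminus(\Lambda_{E^+}\cup\{a_\emptyset\})$. For $S\subseteq E$, apply (5) and (13) to the set $\{a_\emptyset\}\cup\Lambda_{E^+\setminus S}$, whose complement is $\mathcal T_0\cup\Lambda_S$. Subtracting the case $S=\emptyset$ gives
$$g(\mathcal T_0\cup\Lambda_S)-g(\mathcal T_0)=\rho|S|+r^*(E\setminus S)-r^*(E)=r(S)+(\rho-1)|S| .$$
Since there are no coloops, the tight part of the right side is $r$. ∎

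### B. Proof of Theorem 5

If $C_{CS}=1/\Delta$, then $r$ is almost entropic by Theorem 4(b), Lemma 6 and Fact B. With Theorem 4(a), this proves the second assertion.

Now let $r$ be almost multilinear. For a small $\varepsilon>0$, take subspaces over a finite field $\mathbb F$ whose rank function $f$ satisfies $|f(S)-s\,r(S)|\le\varepsilon s$ for all $S$. The constants in $O(\cdot)$ below depend only on $|E|$.

We first dualize. Put $s'=\lfloor(1+\varepsilon)s\rfloor$, and map $\mathbb F^{s'}$ linearly onto each of the subspaces. Let $\mathcal C\subseteq(\mathbb F^{s'})^E$ be the kernel of the sum of these maps. Let $\mathbb V_e$ be the span, in the dual space of $\mathcal C$, of the $s'$ coordinate functionals belonging to $e$, and put $\mathbb V_S=\sum_{e\in S}\mathbb V_e$. The dimension of $\mathbb V_S$ is that of the projection of $\mathcal C$ to $S$, namely
$$s'|S|-f(E)+f(E\setminus S)=s\,r^*(S)+O(\varepsilon s).$$

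Add an independent subspace $\mathbb V_0$ of dimension $s$. Then $\dim\mathbb V_S=s\,u(S)+O(\varepsilon s)$ for all $S\subseteq E^+$. Since $u(E^+)<\rho$, for small $\varepsilon$ we may regard these as subspaces of $\mathbb F^{\rho s}$. Using the standard bilinear form, define

$$G_{a_S}=\mathbb V_S\times\mathbb V_S^{\perp}\subseteq\mathbb F^{2\rho s}. \tag{14}$$

Each of these has dimension $\rho s$, and
$$\begin{aligned}
\dim(G_{a_S}+G_{a_{S'}})&=\dim(\mathbb V_S+\mathbb V_{S'})+\rho s-\dim(\mathbb V_S\cap\mathbb V_{S'})\\
&=\rho s+2\dim\mathbb V_{S\cup S'}-\dim\mathbb V_S-\dim\mathbb V_{S'}\\
&=\big(\rho+d(S,S')\big)s+O(\varepsilon s).
\end{aligned}$$
Theorem 4(c) now applies. ∎

### C. Proof of Theorem 3

Take the disjoint union of the patterns of the Fano and non-Fano matroids. Neither matroid has a coloop, and both patterns have $\rho=9$.

*Linear schemes stay below $1/\Delta$.* Suppose that the rates of a sequence of linear schemes tend to $1/\Delta$. Passing to a subsequence, we may assume that the characteristics of their fields are all two or all odd.

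Linear rank functions over a given field are closed under contraction and restriction. They are also closed under taking the tight part: replace each subspace in turn by its intersection with the sum of the others. All three operations are linear maps on set functions, so they commute with scaling and limits.

By Theorem 4(b) and Lemma 6, the Fano and non-Fano rank functions are therefore both limits of positive multiples of linear rank functions over these fields. This contradicts Fact C. Hence $C_{\rm lin}<1/\Delta$.

*Nonlinear schemes approach $1/\Delta$.* Let $q=2^s$ and
$$\mathcal W=(\mathbb F_2^s)^{2\rho}\times(\mathbb Z/2^s\mathbb Z)^{2\rho}\times(\mathbb F_2^s)^{P-4\rho}.$$
We verify the hypothesis of Lemma 1 on each component.

For the Fano component, $u$ is representable over $\mathbb F_2$. Applying (14) to a representation in $\mathbb F_2^\rho$ gives subspaces of $\mathbb F_2^{2\rho}$ with exactly the required distances. Tensor them with $\mathbb F_2^s$ and place them in the first $2\rho$ factors. Then (6) holds with $\Gamma=\mathbb F_2^s$, and $|G_a|=q^\rho$.

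For the non-Fano component, $u$ is representable over $\mathbb Q$, and (14) gives subspaces of $\mathbb Q^{2\rho}$ with exactly the required distances. Intersect them with $\mathbb Z^{2\rho}$ to obtain direct summands $\mathbb L_a$ of rank $\rho$. Let a bar denote the image modulo $2^s$, placed in the next $2\rho$ factors, and take $\Gamma=\mathbb Z/2^s\mathbb Z$.

On an edge $ab$, the lattice $\mathbb L_a\cap\mathbb L_b$ is a direct summand of $\mathbb Z^{2\rho}$ of rank $c$. Its image is a subgroup $F_0\cong\Gamma^c$. It has a complement in $\mathbb L_b$, which is a direct summand of rank $d$, and the image of this complement is a subgroup $F_b\cong\Gamma^d$. Define $F_a$ symmetrically.

Both $\overline{\mathbb L}_a+F_b$ and $\overline{\mathbb L}_b+F_a$ equal the image of $\mathbb L_a+\mathbb L_b$. This lattice has finite index $\kappa_{ab}$ in a direct summand of rank $\rho+d$. So its image has order at least $q^{\rho+d}/\kappa_{ab}$.

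Fix $j$ with $2^j\ge\max_{ab}\kappa_{ab}$, which does not depend on $s$. For $s\ge j$, let $J$ be a subgroup of order $2^j$ in the last factor of $\mathcal W$, and put $G_a=\overline{\mathbb L}_a\oplus J$. Then (6) holds, and $|G_a|=2^jq^\rho$.

Lemma 1 gives a scheme with
$$\sum_nT_n\le\Delta+\frac{j|\mathcal T|}{Ps}.$$
Letting $s\to\infty$ shows that $C_{CS}=1/\Delta>C_{\rm lin}$. ∎
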